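# Relative Information Radius and the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

**Summary.** The order 1 information radius of two equally weighted probability measures is known to be the square of a metric. So are Sibson's two relative forms of it, on product measures and on normal measures respectively. We ask whether this remains true for the models which lie between independence and unrestricted dependence. For a hierarchical log-linear family on finite sets with at least two points each, and for a normal graphical family, the answer is the same: the relative information radius is the square of a metric on the family if and only if *each connected component of the model has at most two generators*. In particular, Markov chains of three variables give a metric, and Markov chains of four do not. Sufficiency rests on two strengthenings of known triangle inequalities. Information radius remains the square of a metric when half the information radius of the images under a Markov kernel is subtracted from it. The same holds for normal information radius and surjective affine maps. In neither statement can one half be replaced by a larger constant.

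## 1. Relative Information Radius

Write $I(\mu|\nu)$ for the information gain of order 1, that is, the Kullback–Leibler divergence. We use natural logarithms, which alters the quantities of Sibson [10] by a constant factor only.

**Definition 1.1.** For a set $\mathscr R$ of probability measures, the *rel $\mathscr R$ information radius* of $\mu_1,\mu_2$ is
$$K^{\mathscr R}(\mu_1,\mu_2)=\inf_{\nu\in\mathscr R}\tfrac12\{I(\mu_1|\nu)+I(\mu_2|\nu)\}.$$

With $\nu$ unrestricted this is the ordinary information radius $K$, now usually called the Jensen–Shannon divergence. The relative form was introduced in [10, § 3], where two cases are worked out: the product information radius $K^\times$ and the normal information radius $N$. Nielsen [8] has since considered other exponential families. We study $K^{\mathscr R}$ as a measure of dissimilarity between members of $\mathscr R$.

Endres and Schindelin [5] and Österreicher and Vajda [9] proved that $K^{1/2}$ is a metric, and it even embeds in Hilbert space [6]. By Sibson's additivity theorem the same holds for $K^\times$ on product measures. That $N^{1/2}$ is a metric on normal measures follows from Sra's theorem on the S-divergence [11], as recalled in § 3. Virosztek [13], Sra [12] and Zhang [15] obtain further squared metrics by integrating S-divergences with nonnegative weights. For divergences of Jensen type in one variable the metric property has been characterised by Chen, Chen and Rao [4], and Hilbert space embeddings are studied in [1].

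Product measures and arbitrary measures are the two ends of a familiar range of models [7].

**Definition 1.2.** A *generating class* is a family of nonempty subsets of $\{1,\dots,m\}$, called *generators*, which cover that set and none of which contains another. Subsets of generators are *faces*. Two generators belong to the same *component* if a chain of successively intersecting generators joins them.

(a) Let $X_1,\dots,X_m$ be finite sets with at least two points each. Let $\mathscr L$ be spanned by those functions on $\prod X_v$ which depend only on the coordinates in one generator. The *hierarchical family* consists of the strictly positive probability measures whose log-density lies in $\mathscr L$.

(b) Let the generators be the maximal cliques of a graph. Let $\mathscr L$ be spanned by the functions $1$, $x_v$, $x_v^2$, and $x_ux_v$ for edges $uv$, on $\mathbb R^m$. The *normal graphical family* consists of the nonsingular normal measures whose log-density lies in $\mathscr L$.

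For which of these families is $(K^{\mathscr R})^{1/2}$ a metric? Theorem 4.3 gives the complete answer. The difficulty appears with two overlapping generators, when $K^{\mathscr R}$ is a sum of two squared metrics *minus* a third. The inequalities needed to control the subtraction are proved in § 2 and § 3. They use the following classical linearisation (compare [12, Appendix A]).

**Definition 1.3.** Fix $s,t>0$ with $s+t=1$, and put $(c_1,c_2,c_3)=(s,t,-1)$. Let $D$ be a symmetric function of two points which vanishes on the diagonal, and write $D_{ij}=D(x_i,x_j)$. The *defect* of $D$ at $(x_1,x_2,x_3)$ is
$$\Delta D=sD_{13}+tD_{23}-stD_{12}=-\tfrac12\sum_{i,j}c_ic_jD_{ij}.$$

**Lemma 1.4.** *If $D\ge0$, then $D^{1/2}$ satisfies the triangle inequality if and only if $\Delta D\ge0$ for all triples and all $s$.*

*Proof.* The infimum over $s$ of $D_{13}/t+D_{23}/s$ is $(D_{13}^{1/2}+D_{23}^{1/2})^2$. ⌟

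## 2. Information Radius and Markov Kernels

If $\mu_i$ has density $p_i$ with respect to $\lambda$, then $K(\mu_1,\mu_2)=\int k(p_1,p_2)\,d\lambda$, where
$$k(x,y)=\tfrac12x\log\frac{2x}{x+y}+\tfrac12y\log\frac{2y}{x+y}.$$
Put
$$L(x)=2\Delta k=\sum_{i,j}c_ic_j\,x_i\log(x_i+x_j).$$
This function is continuous and homogeneous of degree 1 on $[0,\infty)^3$. At an interior point,
$$\partial_iL=c_i\sum_jc_j\log(x_i+x_j),$$
so its tangent at $p\in(0,\infty)^3$ is the linear function
$$L_p(x)=\sum_{i,j}c_ic_j\,x_i\log(p_i+p_j).$$
Although $L$ is not convex, we shall see that it lies within a factor 2 of a convex function. Call $p$ *admissible* if $p_3\ge p_1^sp_2^t$.

**Lemma 2.1.** *If $p$ is admissible, then $L\ge L_p$ on $[0,\infty)^3$. In particular $L\ge0$.*

*Proof.* Let $\ell=\partial_3L(p)$. For fixed $x_1,x_2>0$, the derivative
$$\partial_3L=\log2-s\log(1+x_1/x_3)-t\log(1+x_2/x_3)$$
increases from $-\infty$ to $\log2$ as $x_3$ increases. Hence, for $0<r<1$,
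$$h(r)=\min_{z>0}\{L(r,1-r,z)-\ell z\}$$
is attained at a unique point $x(r)=(r,1-r,z(r))$, which depends smoothly on $r$. By Euler's identity, the tangent to $h$ at $r$ is
$$r'\mapsto r'\,\partial_1L(x(r))+(1-r')\,\partial_2L(x(r)).$$
The point $p$ is a multiple of some $x(r)$. By homogeneity and continuity it suffices to show that the tangent at this $r$ lies below $h$.

Write $x(r)=z(r)\,(a,b,1)$. As $r$ increases, $(a,b)$ traverses the curve
$$s\log(1+a)+t\log(1+b)=\log2-\ell,\qquad a,b>0,$$
with $w=\log(1+a)$ increasing. On this curve $\log(1+b)$ is affine in $w$. Hence $s/a+t/b$ is convex in $w$, and $s\log a+t\log b$ is strictly concave in $w$ and tends to $-\infty$ at both ends. The sets
$$J_1=\{r:s/a+t/b<1\},\qquad J_2=\{r:s\log a+t\log b>0\}$$
are therefore open intervals, and $J_1\subset J_2$ by the inequality of the means. Admissibility of $p$ says that its value of $r$ lies outside $J_2$.

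With $\xi_i=dx_i/x_i$, the second differential of $L$ is
$$\frac{s(\xi_1-\xi_3)^2}{1/x_1+1/x_3}+\frac{t(\xi_2-\xi_3)^2}{1/x_2+1/x_3}-\frac{st(\xi_1-\xi_2)^2}{1/x_1+1/x_2}.$$
Its minimum over $\xi_3$ is
$$st(\xi_1-\xi_2)^2\left\{\frac1{t/x_1+s/x_2+1/x_3}-\frac1{1/x_1+1/x_2}\right\}.$$
Thus $h''<0$ exactly on $J_1$. If $J_1$ is empty, $h$ is convex and we have finished.

Otherwise $J_2=(r_1,r_2)$ with $0<r_1<r_2<1$. Let $q=(a,b,1)$ be the point corresponding to $r_1$, so that $\sum c_i\log q_i=0$, and put $q^*=(1/a,1/b,1)$. Since
$$\log(q_i^*+q_j^*)=\log(q_i+q_j)-\log q_i-\log q_j,$$
the gradients of $L$ at $q$ and $q^*$ agree. So $q^*$ lies on the curve, and $\sum c_i\log q_i^*=0$. If $q^*=q$, then $q=(1,1,1)$ and $\ell=0$, and the inequality $1+a\ge2a^{1/2}$ and its counterpart for $b$ would make $J_2$ empty. Hence $q^*$ corresponds to $r_2$, and $h$ has the same tangent at $r_1$ and $r_2$.

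By convexity, $h$ lies above this tangent on both sides of $J_1$. By concavity it then lies above it on $J_1$ too. Replacing $h$ by the tangent on $J_2$ gives a differentiable convex minorant of $h$. Thus every tangent at a point outside $J_2$ lies below $h$.

The last assertion is the case $p=(1,1,1)$. ⌟

**Lemma 2.2.** *For every $v\in(0,\infty)^3$ there is an admissible $p$ with $L(v)\le2L_p(v)$.*

*Proof.* If $v$ is admissible, take $p=v$. Suppose then that $\sum c_i\log v_i>0$. We first find $\rho>0$ and real numbers $u_i$ such that
$$v_i=\rho\cosh u_i,\qquad\sum c_iu_i=0.$$
Let $v_l$ be a least coordinate of $v$. For real $w$ put $u_l=w$ and $\rho=v_l/\cosh w$. This determines the other $|u_i|$ continuously, and $|u_i|=|w|+\log(v_i/v_l)+o(1)$ as $|w|\to\infty$.

If $l\ne3$, take the other $u_i$ nonnegative. Then $\sum c_iu_i$ tends to $\sum c_i\log v_i>0$ as $w\to\infty$, and to $-\infty$ as $w\to-\infty$. If $l=3$, take $u_1\ge0\ge u_2$. Then $\sum c_iu_i=(s-t)|w|-w+O(1)$. In both cases the sum changes sign, so it vanishes for some $w$.

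By homogeneity assume $\rho=1$. The point $p_i=e^{u_i}$ is admissible. Using $\sum c_j=\sum c_ju_j=0$, we find
$$L_p(v)=\sum c_ic_jv_i\log\cosh\tfrac12(u_i-u_j),$$
$$L(v)=L_p(v)+\sum c_ic_jv_i\log\cosh\tfrac12(u_i+u_j).$$
Put $y_i=\tanh\frac12u_i$, so that $v_i=(1+y_i^2)/(1-y_i^2)$. Symmetrising in $i,j$ gives
$$2L_p(v)-L(v)=-2\sum_{i,j}c_ic_j\frac{(1-y_i^2y_j^2)\operatorname{artanh}(y_iy_j)}{(1-y_i^2)(1-y_j^2)}.$$
Now, for $|y|<1$,
$$(1-y^2)\operatorname{artanh}y=y-\sum_{n\ge1}w_ny^{2n+1},\qquad w_n=\frac2{4n^2-1},\qquad\sum_{n\ge1} w_n=1.$$
Set $m_n=\sum_ic_iy_i^{2n+1}/(1-y_i^2)$. Two applications of the expansion give
$$2L_p(v)-L(v)=2\Big\{\sum_{n\ge1}w_nm_n^2-m_0^2\Big\},\qquad m_0-\sum_{n\ge1}w_nm_n=\tfrac12\sum c_iu_i=0.$$
The result follows from Cauchy's inequality. ⌟

**Theorem 2.3.** *Let $W$ be a Markov kernel between two measurable spaces, and put $K^W(\mu_1,\mu_2)=K(W\mu_1,W\mu_2)$. Then*
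$$\Delta K^W\le2\,\Delta K,$$
*and $(K-\theta K^W)^{1/2}$ is a metric for $0\le\theta\le\frac12$. If $W$ identifies two points of a three-point space, it is not a metric for any $\theta>\frac12$.*

*Proof.* Let $M$ be the supremum of the $L_p$ over admissible $p$. It is convex, and the lemmas give $M\le L\le2M$ in the open octant. The first inequality holds on the boundary by Lemma 2.1. So does the second, because $L$ is continuous and $M(v+\varepsilon\mathbf1)\le M(v)$, as $L_p(\mathbf1)\le L(\mathbf1)=0$.

Take $\lambda=\frac13(\mu_1+\mu_2+\mu_3)$, and let $p$ be the vector of densities of the $\mu_i$. Under the joint law of input and output determined by $\lambda$ and $W$, the vector $q$ of densities of the $W\mu_i$ is the conditional expectation of $p$ given the output. By Jensen's inequality,
$$2\Delta K^W=\mathbb EL(q)\le2\,\mathbb EM(q)\le2\,\mathbb EM(p)\le2\,\mathbb EL(p)=4\Delta K.$$
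Since also $\Delta K\ge0$ and $K^W\le K$, the metric property follows from Lemma 1.4.

For the last assertion take $(\varepsilon,0,1-\varepsilon)$, $(0,\varepsilon,1-\varepsilon)$, $(0,0,1)$, and identify the first two points. With $s=\frac12$, the defect of $K-\theta K^W$ is $\frac14(1-2\theta)\varepsilon\log2+O(\varepsilon^2)$. ⌟

The theorem cannot be obtained by a Hilbert space embedding. For the same $W$, regard the four measures $(a,b,1-a-b)$ with $a,b\in\{0,\varepsilon\}$ as a quadrilateral. The sum of $K-\theta K^W$ over its sides, less the sum over its diagonals, is $-2\theta k(1,2)\varepsilon+O(\varepsilon^2)$. This is negative for every $\theta>0$ and small $\varepsilon$, which is impossible for squared distances in Hilbert space.

## 3. Normal Information Radius

For real positive-definite matrices of order $n$, the S-divergence is
$$S(A,B)=\log\det\tfrac12(A+B)-\tfrac12\log\det AB.$$
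Sra [11] proved that $S^{1/2}$ is a metric. For an $n\times l$ matrix $E$ of rank $l$, put $S^E(A,B)=S(E^{\mathrm T}AE,E^{\mathrm T}BE)$. Then $S^E\le S$, by [11] or by concavity of the Schur complement.

We shall prove that $\Delta S^E\le2\Delta S$. Fix $\kappa>2$ and put
$$\Phi(A_1,A_2,A_3)=\kappa\,\Delta S-\Delta S^E.$$
The plan is to show that $\Phi$ attains its infimum, and that it can do so only where the three matrices coincide.

**Lemma 3.1.** *$\Phi$ attains its infimum at a triple with $A_3=I$.*

*Proof.* Write $\lesssim$ for inequality up to an additive constant independent of the matrices. From
$$\det(A+B)\det C\le\det(A+B+C)\det C\le\det(A+C)\det(B+C)$$
we get $S(A,B)\lesssim S(A,C)+S(B,C)$, and likewise for $S^E$.

Let $D=2S-S^E$, so that $D\ge S^E$, and let $d=\min(S^E_{13},S^E_{23})$. Since $S_{12}\lesssim S_{13}+S_{23}$ and $S^E_{12}\gtrsim S^E_{13}+S^E_{23}-2d$, we have $D_{12}\lesssim D_{13}+D_{23}+2d$. Therefore
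$$\Delta D\gtrsim s^2D_{13}+t^2D_{23}-2std\ge(s-t)^2d\ge0,$$
$$\Phi=\Delta D+(\kappa-2)\Delta S\gtrsim(\kappa-2)(s^2S_{13}+t^2S_{23}).$$
Choose coordinates in which $E$ consists of the first $l$ unit vectors. Then $\Phi$ is invariant under $A_i\mapsto U^{\mathrm T}A_iU$ for invertible upper triangular $U$, so we may take $A_3=I$. The sublevel sets of $S(\cdot,I)$ are compact, and the result follows. ⌟

Introduce the nodes $(\tau_1,\tau_2,\tau_3)=(t,-s,0)$. For any function $F$, the sum $\sum c_jF(\tau_j)$ is $st$ times the second divided difference of $F$. It vanishes exactly when $F$ is affine on the nodes.

**Lemma 3.2.** *Let $A_1,A_2,A_3$ be positive-definite, let $P_i=A_i^{-1}$, and let $P(\tau)$ be the matrix polynomial of degree at most 2 with $P(\tau_i)=P_i$. Suppose that a matrix $f$ satisfies*
$$\sum_jc_j(A_i+A_j)^{-1}f=0\qquad(i=1,2,3).$$
*Then there is a matrix $g$ such that $P'(\tau)f=P(\tau)g$ identically, and*
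$$(A_i+A_j)^{-1}f=\tfrac12P_if_{ij},\qquad\text{where } f_{ij}=f+\tfrac12(\tau_j-\tau_i)g.$$
*Moreover $v=Pf$ satisfies $f^{\mathrm T}v''=g^{\mathrm T}P(\tau)g$ and $g^{\mathrm T}v''=0$.*

*Proof.* By hypothesis $(A_i+A_j)^{-1}f=r(\tau_i,\tau_j)$, where $r$ is symmetric and affine in each variable. The quadratics $2r(\tau,\tau)$ and $v(\tau)$ agree at the nodes, and so everywhere. Hence
$$r(\tau,\sigma)=\tfrac12v(\tau)+\tfrac14(\sigma-\tau)v'(\tau).$$
It follows that
$$f=A_ir(\tau_i,\tau_j)+A_jr(\tau_j,\tau_i)=f+\tfrac14(\tau_j-\tau_i)\{A_iv'(\tau_i)-A_jv'(\tau_j)\}.$$
Thus $g=A_iv'(\tau_i)$ does not depend on $i$. Then $Pg=v'$ at the nodes, and so identically. This gives the first two assertions. For the last, differentiate $g^{\mathrm T}v=f^{\mathrm T}v'$ once and twice. ⌟

**Lemma 3.3.** *If $\Phi$ is stationary at a triple with $A_3=I$, then $A_1=A_2=I$.*

*Proof.* Put $R_{ij}=(A_i+A_j)^{-1}$. Stationarity means that
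$$\sum_jc_j\big\{\kappa R_{ij}-E\,[E^{\mathrm T}(A_i+A_j)E]^{-1}E^{\mathrm T}\big\}=0\qquad(i=1,2,3).$$
Let the columns of $f$ be an orthonormal basis of $\ker E^{\mathrm T}$. Multiplying by $f$ shows that Lemma 3.2 applies. Now substitute the standard identities
$$E\,[E^{\mathrm T}(A_i+A_j)E]^{-1}E^{\mathrm T}=R_{ij}-R_{ij}f(f^{\mathrm T}R_{ij}f)^{-1}f^{\mathrm T}R_{ij},$$
$$R_{ij}=P_i-P_i(P_i+P_j)^{-1}P_i.$$
The equations become
$$(\kappa-1)\sum_jc_j(P_i+P_j)^{-1}=\tfrac12\sum_jc_j\,f_{ij}\,(f^{\mathrm T}P_if_{ij})^{-1}f_{ij}^{\mathrm T}.\tag{1}$$
Here $f^{\mathrm T}P_if_{ij}=2f^{\mathrm T}R_{ij}f$ is positive-definite. Matrices with no columns are allowed in what follows.

(i) *Normalisation.* Equation (1) and the relation $P'f=Pg$ survive multiplication of $f$ and $g$ on the right by the same invertible matrix. Use an orthogonal matrix to arrange that $f=(f_0,f_1)$ and $g=(0,g_1)$, with $g_1$ injective. Then $P(\tau)f_0=f_0$ and $f_0^{\mathrm T}g_1=f_0^{\mathrm T}P'(0)f_1=0$. So $f^{\mathrm T}P_if_{ij}$ is block diagonal, and $f_0$ contributes to the right side of (1) only $\frac12\sum_jc_jf_0f_0^{\mathrm T}=0$. We discard $f_0$.

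A further multiplication makes $g^{\mathrm T}g=I$ and makes the symmetric matrix $b=f^{\mathrm T}g=f^{\mathrm T}P'(0)f$ diagonal. Put $T(\tau)=\tau I+b$. Lemma 3.2 gives
$$g^{\mathrm T}Pg=I,\qquad f^{\mathrm T}Pg=T,\qquad f^{\mathrm T}Pf=\tfrac12(\Gamma+T^2)\tag{2}$$
for a constant symmetric matrix $\Gamma$. Let $V$ be the span of the columns of $f$ and $g$.

(ii) *Each $P_i$ is the identity on $V^\perp$.* Let the columns of $\varphi$ be an orthonormal basis of $V^\perp$. By (1), $\sum_jc_j(P_i+P_j)^{-1}\varphi=0$. Apply Lemma 3.2 with the rôles of $A_i$ and $P_i$ exchanged. If $A(\tau)$ is the quadratic interpolating the $A_i$, we get $A'\varphi=A\gamma$ for some matrix $\gamma$. Write
$$u=A\varphi=\varphi+\tau\gamma+\tfrac12\tau^2u_2,\qquad v=Pf=f+\tau g+\tfrac12\tau^2v_2.$$
The last part of Lemma 3.2 gives
$$\varphi^{\mathrm T}u_2=\gamma^{\mathrm T}\gamma,\qquad\gamma^{\mathrm T}u_2=0,\qquad f^{\mathrm T}v_2=I,\qquad g^{\mathrm T}v_2=0.$$
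Put $J=\gamma^{\mathrm T}g$. At the nodes $AP=I$, so there
$$u'^{\mathrm T}v'=J,\qquad u^{\mathrm T}v'=0,\qquad u'^{\mathrm T}v=\gamma^{\mathrm T}f,\qquad u^{\mathrm T}v=0.$$
The first equation has degree at most 2, so it holds identically, and $u_2^{\mathrm T}v_2=0$. The next two then have degree at most 2, and also hold identically. Hence $(u^{\mathrm T}v)'=\gamma^{\mathrm T}f$ is constant, and the fourth equation gives $\gamma^{\mathrm T}f=0$. Comparing coefficients in the first three gives
$$u_2^{\mathrm T}g=0,\qquad\varphi^{\mathrm T}v_2=-J,\qquad u_2^{\mathrm T}f=-J.$$

Write $u_2=\varphi\gamma^{\mathrm T}\gamma+w$, where $w=f\alpha+g\beta$ has its columns in $V$. From $u_2^{\mathrm T}v_2=0$ we obtain $\alpha^{\mathrm T}=\gamma^{\mathrm T}\gamma J$. Consequently
$$w^{\mathrm T}w=u_2^{\mathrm T}w=-J\alpha=-JJ^{\mathrm T}\gamma^{\mathrm T}\gamma.$$
Taking traces shows that $\gamma J=0$. Then $J^{\mathrm T}J=g^{\mathrm T}\gamma J=0$, so $J=0$.

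The columns of $\gamma$ are therefore orthogonal to $V$. Thus $\gamma=\varphi H$, where $H=\varphi^{\mathrm T}A'(0)\varphi$ is symmetric, and $0=\gamma^{\mathrm T}u_2=H^3$. Hence $\gamma=0$ and $A(\tau)\varphi=\varphi$, as claimed.

It remains to prove that $V=0$. Suppose not. By (ii), $V$ is invariant under each $P_i$, and we restrict (1) to it.

(iii) *The equations on $V$.* If $fx=gy$, then (2) shows that $x^{\mathrm T}f^{\mathrm T}P(\tau)fx=y^{\mathrm T}y$ for all $\tau$. Differentiating twice gives $x=0$, and then $y=0$. So the columns of $Q=(f,g)$ form a basis of $V$. With $T_i=T(\tau_i)$,
$$Q^{\mathrm T}(P_i+P_j)Q=\begin{pmatrix}\Gamma+\frac12(T_i^2+T_j^2)&T_i+T_j\\T_i+T_j&2I\end{pmatrix},\qquad f^{\mathrm T}P_if_{ij}=\tfrac12(\Gamma+T_iT_j).$$
The Schur complement of $2I$ in the first matrix is $\Gamma-T_iT_j$. Thus $\Gamma\pm T_iT_j$ and $\Gamma$ are positive-definite. By block inversion, (1) reads $(\kappa-1)Z_i^-=Z_i^+$, where
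$$Z_i^\pm=\sum_jc_jX_{ij}^\pm(\Gamma\pm T_iT_j)^{-1}(X_{ij}^\pm)^{\mathrm T},\qquad X_{ij}^\pm=\begin{pmatrix}I\\\frac12(\pm T_j-T_i)\end{pmatrix}.$$
Put $G=\Gamma^{-1}$ and define
$$F_\pm(\tau)=(I\pm TGT_1)(\Gamma\pm TT_2)(I\pm T_3GT),\qquad T=T(\tau).$$
These matrices are invertible at the nodes, since $\det(I\pm T_iGT_j)=\det G\,\det(\Gamma\pm T_iT_j)$. We claim that
$$Z_i^\pm=st\,Y_iF_\pm(\tau_i)^{-1}Y_i^{\mathrm T},\qquad Y_i=\begin{pmatrix}GT_i\\-\frac12(I+T_iGT_i)\end{pmatrix}.\tag{3}$$

This is an algebraic identity in $\Gamma$ and $b$. Replacing $b$ by $b+\varepsilon I$ and using continuity, we may assume in proving it that $T=T_i$ is invertible. With $M_j=\Gamma\pm TT_j$,
$$X_{ij}^\pm=\begin{pmatrix}0\\\frac12T^{-1}\end{pmatrix}M_j+y,\qquad y=\begin{pmatrix}I\\-\frac12T^{-1}(\Gamma+T^2)\end{pmatrix}.$$
Terms affine in $\tau_j$ drop out of the sum, so the resolvent identity gives
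$$Z_i^\pm=y\Big(\sum_jc_jM_j^{-1}\Big)y^{\mathrm T}=st\,y\,M_3^{-1}TM_2^{-1}TM_1^{-1}y^{\mathrm T}.$$
Now (3) follows from
$$M_3^{-1}T=GT(I\pm T_3GT)^{-1},\qquad TM_1^{-1}=(I\pm TGT_1)^{-1}TG,\qquad yGT=Y_i.$$

(iv) *The contradiction.* Since $Y_i$ is injective, (3) shows that $(\kappa-1)F_+-F_-$ vanishes at the three nodes. Let $\Pi=T_1T_2T_3$, which is diagonal. The polynomial $F_\pm$ has degree at most 3, and its coefficient of $\tau^3$ is $\pm G\Pi G$. Therefore
$$(\kappa-1)F_+(\tau)-F_-(\tau)=\kappa\,(\tau-\tau_1)(\tau-\tau_2)(\tau-\tau_3)\,G\Pi G$$
for all $\tau$. Put $\tau=-b_{kk}$, so that the $k$-th row and column of $T$ vanish, and take the $k$-th diagonal entry:
$$(\kappa-2)\Gamma_{kk}=-\kappa\,\Pi_{kk}(G\Pi G)_{kk}.$$
Summing over $k$ gives
$$(\kappa-2)\operatorname{tr}\Gamma=-\kappa\operatorname{tr}\big\{(G^{1/2}\Pi G^{1/2})^2\big\}\le0.$$
This is impossible, since $\kappa>2$ and $\Gamma$ is positive-definite. ⌟

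**Theorem 3.4.** *For every $E$ of full column rank,*
$$\Delta S^E\le2\,\Delta S,$$
*and $(S-\theta S^E)^{1/2}$ is a metric on the real positive-definite matrices for $0\le\theta\le\frac12$. For $n=2$, $l=1$ it is not a metric for any $\theta>\frac12$.*

*Proof.* By Lemmas 3.1 and 3.3, the minimum of $\Phi$ is $\Phi(I,I,I)=0$. Let $\kappa$ decrease to 2. The metric property follows from Lemma 1.4, together with $\Delta S\ge0$ and $S^E\le S$.

For the last assertion we may take $E$ to be the first unit vector. Put $s=\frac12$ and
$$A_1=\begin{pmatrix}3&2\\2&2\end{pmatrix},\qquad A_2=\begin{pmatrix}3&-2\\-2&2\end{pmatrix},\qquad A_3=I.$$
Then $\Delta S=\frac14\log\frac43$ and $\Delta S^E=\frac12\log\frac43$. ⌟

**Corollary 3.5.** *Let $W$ be an affine map of $\mathbb R^m$ onto $\mathbb R^l$, and put $N^W(\mu_1,\mu_2)=N(W\mu_1,W\mu_2)$. For $0\le\theta\le\frac12$, $(N-\theta N^W)^{1/2}$ is a metric on the nonsingular normal measures. For a coordinate projection of $\mathbb R^2$ it is not a metric for any $\theta>\frac12$.*

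*Proof.* Following Calvo and Oller [3], associate with $\mu$ the second moment matrix $A(\mu)$ of the vector $(1,x)$. It depends linearly on $\mu$, and its determinant is that of the covariance matrix. Sibson's formula [10, Corollary 3.8] thus becomes
$$N(\mu_1,\mu_2)=\tfrac12S(A(\mu_1),A(\mu_2)).$$
Also $A(W\mu)=E^{\mathrm T}A(\mu)E$ for a matrix $E$ of full column rank, so Theorem 3.4 applies. For the last assertion use zero means and the three matrices above as covariances. ⌟

## 4. Hierarchical and Graphical Families

Let $\mathscr R$ be one of the families of Definition 1.2. It is a regular exponential family, whose sufficient statistics span $\mathscr L$ together with the constants. Choose a minimal sufficient statistic, and let $\psi$ be its cumulant function. We use the following standard facts [2]. The mean $\eta$ of the statistic parametrises $\mathscr R$ smoothly by an open convex set. The negative entropy $F(\eta)$ is strictly convex, and is the Legendre transform of $\psi$.

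If $\nu$ has natural parameter $\vartheta$, then $I(\mu|\nu)=F(\eta)-\langle\vartheta,\eta\rangle+\psi(\vartheta)$ for $\mu\in\mathscr R$. Averaging and minimising over $\vartheta$ gives
$$K^{\mathscr R}(\mu_1,\mu_2)=\tfrac12F(\eta_1)+\tfrac12F(\eta_2)-F\big(\tfrac12(\eta_1+\eta_2)\big).\tag{4}$$

The next lemma comes from expanding the triangle inequality to fourth order. The corresponding condition in one variable is the one found in [4].

**Lemma 4.1.** *Suppose that $(K^{\mathscr R})^{1/2}$ is a metric on $\mathscr R$. Let $\mu\in\mathscr R$, and let $\xi\in\mathscr L$ have mean zero under $\mu$. Let $\sigma^2$ be the variance of the orthogonal projection of $\xi^2$ on $\mathscr L$ in $L^2(\mu)$, and let $d$ be the distance of $\xi^2$ from $\mathscr L$. Then*
$$\mathbb E\xi^4-3(\mathbb E\xi^2)^2\le2\sigma^2,\tag{5}$$
*or equivalently*
$$2d^2\le\mathbb E\xi^4+(\mathbb E\xi^2)^2.\tag{6}$$

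*Proof.* Let $\mu$ have mean parameter $\eta$. Take $s=\frac12$ and the three points $\eta+2\varepsilon h$, $\eta-2\varepsilon h$, $\eta+\varepsilon^2a$. By (4) and Taylor's theorem,
$$\Delta K^{\mathscr R}=\tfrac18\varepsilon^4\{F''''(h,h,h,h)-2F'''(h,h,a)+F''(a,a)\}+o(\varepsilon^4).$$
Let $\vartheta_1,\vartheta_2,\vartheta_3$ be the first three derivatives of $\vartheta(\varepsilon)=\nabla F(\eta+\varepsilon h)$ at $0$. Differentiating $\nabla\psi(\vartheta(\varepsilon))=\eta+\varepsilon h$ gives
$$\psi''\vartheta_1=h,\qquad\psi''\vartheta_2=-\psi'''(\vartheta_1,\vartheta_1,\cdot),$$
$$F''''(h,h,h,h)=\langle\vartheta_3,h\rangle=3\psi''(\vartheta_2,\vartheta_2)-\psi''''(\vartheta_1,\vartheta_1,\vartheta_1,\vartheta_1).$$
With $a=\psi''\vartheta_2$, both $F'''(h,h,a)$ and $F''(a,a)$ equal $\psi''(\vartheta_2,\vartheta_2)$.

Choose $h$ so that $\vartheta_1$ is the coefficient vector of $\xi$. The derivatives of $\psi$ are cumulants, so $-\vartheta_2$ is the vector of regression coefficients of $\xi^2$, and $\psi''(\vartheta_2,\vartheta_2)=\sigma^2$. The expression in braces is therefore $2\sigma^2$ less the fourth cumulant of $\xi$, which proves (5). Finally, $\sigma^2+d^2=\mathbb E\xi^4-(\mathbb E\xi^2)^2$. ⌟

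**Lemma 4.2.** *If some component has at least three generators, there is a set $U$ of coordinates such that the maximal faces contained in $U$ are one of the following:*

(i) *all subsets of $U$ of size $|U|-1$, where $|U|\ge3$;*

(ii) *the edges of a star with three leaves;*

(iii) *the edges of a cycle on four vertices;*

(iv) *the edges of a path on four vertices.*

*Case* (i) *does not occur for the cliques of a graph.*

*Proof.* Suppose that none of these occurs. Excluding (i) means that every minimal non-face has two elements, so the generators are the maximal cliques of a graph.

In a connected graph without an induced (iii) or (iv), some vertex is adjacent to all the others (Wolk [14]). Indeed, let $v$ have greatest degree, and suppose that there is a path $v,w,z$ with $z$ at distance 2 from $v$. Then $v$ has a neighbour $y\ne w$ not adjacent to $w$, and $y,v,w,z$ induce (iii) or (iv).

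Remove from a component all vertices adjacent to all its other vertices. What remains is empty or disconnected, by the same observation. It has no three mutually non-adjacent vertices, since (ii) is excluded. So it is empty or consists of two cliques, and the component has at most two generators. ⌟

**Theorem 4.3.** *Let $\mathscr R$ be a hierarchical family on finite sets with at least two points each, or a normal graphical family. Then $(K^{\mathscr R})^{1/2}$ is a metric on $\mathscr R$ if and only if every component has at most two generators.*

*Proof. Sufficiency.* For a set $C$ of coordinates, let $D^C$ denote the information radius of the marginals on $C$. In the normal case, use the normal information radius.

Under any member of $\mathscr R$ the components are independent. In a component with generators $C_1,C_2$, put $C_0=C_1\cap C_2$. Then $C_1\setminus C_0$ and $C_2\setminus C_0$ are conditionally independent given $C_0$. The entropy of the component is thus the sum of the entropies on $C_1$ and $C_2$, less that on $C_0$.

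Consider the member of $\mathscr R$ with mean parameter $\frac12(\eta_1+\eta_2)$. On each face its marginal is that of $\frac12(\mu_1+\mu_2)$ or, in the normal case, the normal measure with the same mean and covariance as that marginal. By (4), $K^{\mathscr R}$ is a sum over components. A component with one generator $C$ contributes $D^C$, and one with two generators contributes
$$\{D^{C_1}-\tfrac12D^{C_0}\}+\{D^{C_2}-\tfrac12D^{C_0}\}.$$
Each of these terms has nonnegative defect, by Theorem 2.3 or Corollary 3.5. Lemma 1.4 gives the triangle inequality, and definiteness follows from the strict convexity of $F$.

*Necessity, normal case.* Take $U$ from Lemma 4.2. Let $A$ be the adjacency matrix of the subgraph on $U$, extended by zeros, and let $\delta_v$ be the degrees in that subgraph. Let $\mu$ be standard normal and $\xi=\frac12x^{\mathrm T}Ax$.

The fourth cumulant of $\xi$ is $3\operatorname{tr}A^4$. The variable $\xi^2$ is uncorrelated with linear functions. For symmetric $B$, its covariance with $\frac12x^{\mathrm T}Bx$ is $\operatorname{tr}A^2B$, and the latter form has variance $\frac12\operatorname{tr}B^2$. Since the subgraph has no triangle, $A^2$ vanishes on every edge, and so $\sigma^2=2\sum\delta_v^2$. Thus (5) requires
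$$3\operatorname{tr}A^4\le4\sum\delta_v^2.$$
The two sides are $54$ and $48$ for the star, $96$ and $64$ for the cycle, and $42$ and $40$ for the path. So (5) fails in each case.

*Necessity, hierarchical case.* It suffices to violate (6) in the family of binary variables on $U$ which has the faces given by Lemma 4.2. To see this, choose a map of $X_v$ onto a two-point set for each $v\in U$. Lift a binary measure by drawing each such coordinate independently and uniformly from its fibre, and draw the remaining coordinates independently and uniformly. The lifted measure belongs to $\mathscr R$. Conditional expectation given the binary variables maps $\mathscr L$ onto the corresponding binary space. So $d$ and the moments of $\xi$ are unchanged.

(i) Here $\mathscr L=\{\xi:\sum\chi\xi=0\}$, where $\chi=\pm1$ is parity. If $\mu$ has masses $p$, the orthogonal complement of $\mathscr L$ is spanned by $\chi/p$. There are at least four even points. Give weight $\varepsilon$ to two of them, $a$ and $b$, weight $1/\varepsilon$ to two others, and weight $1$ to all remaining points. Normalise by the total weight $Z$. Then $\log p\in\mathscr L$. For $\xi=1_a-1_b$,
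$$\mathbb E\xi^2=\mathbb E\xi^4=\frac{2\varepsilon}Z,\qquad d^2=\frac4{\sum1/p}\sim\frac{2\varepsilon}Z\quad(\varepsilon\to0).$$
So (6) fails for small $\varepsilon$.

In the remaining cases the $z_i$ are uniform signs, independent of each other and of all other variables.

(ii) Let the centre be $y\in\{0,1\}$, with $\mu(y=1)=\frac14$, and put $\xi=y(z_1+z_2+z_3)$. The part of $\xi^2$ orthogonal to $\mathscr L$ is $2y(z_1z_2+z_1z_3+z_2z_3)$. The two sides of (6) are $6$ and $\frac{21}4+\frac9{16}<6$.

(iii) Put $\xi=(z_1+z_3)(z_2+z_4)$. Then $\xi^2-4$ is orthogonal to $\mathscr L$, and the two sides of (6) are $96$ and $80$.

(iv) Let the path be $z_1,y_1,y_2,z_2$. Let $(y_1,y_2)$ take each of the values $(1,1)$, $(1,0)$, $(0,1)$ with probability $\varepsilon$, and otherwise $(0,0)$. Let $\beta(y_1,y_2)$ be $1$, $-1$, $-1$ and $\varepsilon/(1-3\varepsilon)$ at these four points respectively. Put
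$$\xi=z_1y_1+z_2y_2+\beta.$$
Then $\mathbb E\xi=0$. Since $\mathbb Ey_1\beta=\mathbb Ey_2\beta=0$, the part of $\xi^2$ orthogonal to $\mathscr L$ is
$$2(z_1z_2y_1y_2+z_1y_1\beta+z_2y_2\beta).$$
The two sides of (6) are $40\varepsilon$ and $37\varepsilon+O(\varepsilon^2)$, so (6) fails for small $\varepsilon$. ⌟

**Corollary 4.4.** *Let $\mathscr R$ be the family of strictly positive Markov chains of $m$ variables on given finite sets with at least two points each, or of nonsingular normal Markov chains of $m$ real variables. The chains are not required to be homogeneous. Then $(K^{\mathscr R})^{1/2}$ is a metric on $\mathscr R$ if and only if $m\le3$.* ⌟

Sibson's cases $K$, $K^\times$ and $N$ have one generator in each component. The families with two are the new examples. They describe two groups of variables which are conditionally independent given a third group, and the three groups may be of any size. The constant $\frac12$ in § 2 and § 3 is exactly what is needed to share the overlap between the two generators. The proof of Theorem 4.3 also shows that, for the families considered here, the triangle inequality can fail only if it already fails for arbitrarily small triangles.
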